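# Multiplicative Gain Faults of Any Number and Size Are Identifiable, up to Structural Ambiguity, for Generic Third-Order Components

Claude

*Autonomous unpublished manuscript*

**Abstract**

Estimators of multiplicative faults that rest on a linearization come with a rank test, which in general says nothing about large faults. This paper shows that the test becomes exact when the fault-prone components have some dynamics of their own. We consider an arbitrary linear time-invariant differential-algebraic system in which $m$ constant faults scale the gains of $m$ known components. If the components are generic transfer functions of order three, two fault vectors of any size give the same transfer behavior only when the interconnection forces them to. For positive gains, the nominal rank test is then necessary and sufficient for global identifiability. The order three is independent of $m$, of the plant order and of the number of sensors, and it cannot be lowered. We deduce a graph criterion for networks and, for stable discrete-time plants, a consistent experiment with $2m+1$ sinusoids. For single-input single-output plants whose components are instead random delays, we give an algorithm that, with high probability, recovers all positive gains up to the same ambiguity from a noise-free impulse response. It takes polynomial time in exact real arithmetic.

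## 1 Introduction

A multiplicative fault changes the gain of an actuator, a sensor or an internal link of a dynamical system. When the affected signals are not measured, the data depend nonlinearly on the faults. Two very different sets of faults may then produce the same data, and several large faults may even cancel and imitate a healthy plant. No estimator and no input can repair such an ambiguity. It is therefore basic to know when simultaneous faults are determined by the measurements.

Gleizer, Mohajerin Esfahani and Keviczky [1], extending [2], estimate many multiplicative faults from one residual by linear regression. Their design requires a rank condition, and their guarantees concern small faults. For large faults they propose repeated linearization, which succeeds in their example. This leaves open when the regressors are independent, and whether their independence says anything about large faults.

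These are questions of structural identifiability [3]. Global identifiability of a given model can be decided by elimination [4]. For linear fractional models there is an exact bilinear condition, suited to low dimensions [5]. A much simpler proposal is to look only for scaling symmetries [6], but this can give wrong answers [7]. In networks whose modules are entirely unknown, generic local identifiability does not imply generic global identifiability [8].

Closest to this paper are results suggesting that heterogeneity helps. Van Waarde, Tesi and Camlibel [9] prove that identifying an unrestricted interconnection of identical single-input single-output nodes requires all nodes to be excited or all to be measured. They show by a two-node example that distinct dynamics can remove this need. Vanelli and Hendrickx [10] obtain generic local identifiability of network weights from generic node nonlinearities. A dimension count in the manner of Sontag [11] gives global statements, but it would ask every component to have order proportional to the number of faults.

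We show that a fixed order is enough, for every interconnection and for all fault values at once. The contributions are as follows.

1. **Global identifiability.** For generic components of order three, every ambiguity between gain faults is structural (Theorem 3.1). The nominal rank test then decides the identifiability of all faults that keep the gains positive (Corollary 3.1). For networks the test is a connectivity condition (Corollary 3.2).

2. **Sharp orders.** We find the least order needed for the first-order and global properties, both at a prescribed fault and at all faults. The four answers are 1, 2, 2 and 3 (Theorem 3.1 and Section 5).

3. **Active estimation of large faults.**

   **3a. A finite experiment.** For stable discrete-time plants with generic third-order components that pass the test, $2m+1$ sinusoids give consistent estimates on a compact box of positive gains. Disturbances of bounded power are allowed if they do not depend on the chosen frequencies (Proposition 4.1).

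   **3b. An exact algorithm.** For single-input single-output plants whose components are random delays, a modified Newton iteration on noise-free data recovers all identifiable combinations of positive gains in at most $m$ updates, with high probability (Theorem 4.1).

Section 2 states the problems. Sections 3 and 4 treat identifiability and estimation. Section 5 gives the examples that prove sharpness, and Section 6 concludes. The proofs are collected in Section 7.

**Mathematical notation.** Products, logarithms and exponentials of vectors are taken entrywise, and $\mathbf 1$ is the vector of ones. For indeterminates $x=(x_1,\dots,x_m)$, we write $x^\alpha=\prod_i x_i^{\alpha_i}$, $x_S=(x_i)_{i\in S}$, and

$$D_i=x_i\,\partial/\partial x_i,\qquad D_h=\sum_i h_iD_i .$$

Fields of rational functions are written $\mathbb C(s)$, $\mathbb C(s,x)$, and so on. The complex projective line is $\mathbb P^1$.

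## 2 Preliminaries and problem formulation

### 2.1 System model

Let $q$ be the forward shift or the time derivative. We consider

$$
\begin{aligned}
&H_0(q)\xi+L_0(q)z+\sum_{i=1}^m v_i=0,\\
&a_i(q)v_i=\theta_i\,b_i(q)\big(H_i(q)\xi+L_i(q)z\big),\qquad \theta_i=1+f_i .
\end{aligned}
\tag{1}
$$

The signal $z$ is known. The signals $\xi$ and $v_i$ are latent, and $\xi$ may include unknown disturbances. The constants $f_i$ are the faults, and we call $\theta_i$ the *gains*.

The real polynomial matrices $H_i,L_i$, $i=0,\dots,m$, form the *skeleton*. They are arbitrary: no rank or observability assumption is made. The known transfer functions $g_i=b_i/a_i$ are the *components*.

**Definition 2.1 (Generic components).** A component has *order* $\nu$ if $a_i$ is monic of degree $\nu$, $\deg b_i\le\nu$, and $a_i,b_i$ are coprime. A statement holds for *generic components of order* $\nu$ if it holds outside the zero set of a nonzero polynomial in their $(2\nu+1)m$ coefficients.

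The exceptions thus lie in a closed set of measure zero. Fixed dynamics, such as integrators or additional roll-off, can be placed in the skeleton.

**Remark 2.1 (Relation to the model of [1]).** With $a_i=b_i=1$, system (1) is the general noise-free model of [1]. For other components it is an instance of that model, with the $v_i$ among the latent variables. Every model in [1] can be given generic components of order three by inserting factors $g_i$ arbitrarily close to $1$.

### 2.2 Transfer behaviors and the rank test

Put

$$H(s,x)=H_0(s)+\sum_i x_iH_i(s),\qquad L(s,x)=L_0(s)+\sum_i x_iL_i(s).$$

For a field $\mathbb F\supseteq\mathbb C(s)$ and $p\in\mathbb F^m$, define

$$\mathcal B(p)=\{z\in\mathbb F^{n_z}: L(s,p)z\in\operatorname{im}H(s,p)\}.$$

Taking $p=\theta g$ and $\mathbb F=\mathbb C(s)$ gives the *transfer behavior* of (1). If $z=(u,y)$ and $u$ determines $y$, this is the graph of the transfer matrix. Taking $p=\theta x$ and $\mathbb F=\mathbb C(s,x)$ gives an object that depends only on the skeleton and the gains.

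**Definition 2.2 (Ambiguity).** Two gain vectors are *indistinguishable* if $\mathcal B(\theta g)=\mathcal B(\theta' g)$. They are *structurally indistinguishable* if $\mathcal B(\theta x)=\mathcal B(\theta' x)$.

For example, two components in series reveal only the product of their gains, whatever their dynamics. This ambiguity is structural.

For $p$ with nonzero entries, let $\mathcal K(p)$ be the space of constant vectors $h\in\mathbb R^m$ such that

$$\sum_i h_ip_i(H_i\xi+L_iz)\in\operatorname{im}H(s,p)\quad\text{whenever}\quad H(s,p)\xi+L(s,p)z=0. \tag{2}$$

We write $\mathcal K_0=\mathcal K(x)$. Once bases of the kernels are known, (2) is a linear system in $h$.

**Definition 2.3 (Rank test).** System (1) *passes the rank test at* $\theta$ if $\mathcal K(\theta g)=\{0\}$. The *nominal* test is the one at $\theta=\mathbf 1$.

Any row $N$ with $NH(s,p)=0$ defines a residual $NL(s,p)z$ and regressors $e_i=-p_iN(H_i\xi+L_iz)$. Condition (2) says that $\sum_i h_ie_i=0$ for every such row. Under the observability assumption of [1], $\xi$ can be eliminated, and the $e_i$ become the regressors of that paper before filtering. Our test asks for their independence on signals that the plant can produce. This is stronger than condition (7b) of [1], where $z$ is unconstrained.

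### 2.3 Problem statement

**Problem 2.1 (Large faults).** Find the least order for which generic components leave only structural ambiguities, for every skeleton. Determine what the nominal rank test then implies about large faults.

**Problem 2.2 (Active estimation).** Find experiments and estimators that recover large faults without an accurate initial guess.

## 3 Identifiability of multiple large faults

### 3.1 Main result

**Theorem 3.1 (Only structural ambiguities remain).** *Fix any skeleton, with any number $m$ of faults. The following statements hold for generic components of order $\nu$.*

*(a) If $\nu\ge3$, then for all $\theta,\theta'\in\mathbb R^m$,*

$$\mathcal B(\theta g)=\mathcal B(\theta' g)\iff\mathcal B(\theta x)=\mathcal B(\theta' x). \tag{3}$$

*(b) If $\nu\ge2$ and $\theta$ is prescribed, then (3) holds for all $\theta'\in\mathbb R^m$.*

*(c) If $\nu\ge2$, then $\mathcal K(\theta g)=\mathcal K_0$ for all $\theta$ with nonzero entries.*

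*(d) If $\nu\ge1$ and $\theta$ is prescribed with nonzero entries, then $\mathcal K(\theta g)=\mathcal K_0$.*

*In (b) and (d), the exceptional components may depend on $\theta$. None of the four bounds on $\nu$ can be lowered.*

*Proof:* See Section 7.3, and Section 5 for the last sentence. ■

Part (a) excludes no fault values. It covers complete failures, sign changes, and faults chosen with full knowledge of the components.

The idea of the proof is a count. Suppose that each of $\ell$ components is algebraically related to the others and to $s$. We show that this imposes at least $\nu\ell+1$ conditions on their coefficients, whatever the degrees of the relations. An ambiguity involving $\ell$ components can be reduced to one with only $2\ell+1$ adjustable constants. For $\nu\ge3$ these are too few.

**Corollary 3.1 (The nominal test is global).** *For any skeleton and generic components of order $\nu\ge3$, two vectors $\theta,\theta'\in(0,\infty)^m$ are indistinguishable if and only if*

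$$\log\theta-\log\theta'\in\mathcal K(g).$$

*In particular, all faults in $(-1,\infty)^m$ are pairwise distinguishable if and only if the nominal rank test is passed. In that case there is one scalar residual whose nominal regressors are linearly independent, and which vanishes on $\mathcal B(\theta g)$, for positive $\theta$, only when $\theta=\mathbf 1$.*

*Proof:* See Section 7.4. ■

When the test fails, the same nominal computation tells exactly what can be recovered: the products $\theta^\alpha$ with $\alpha\perp\mathcal K(g)$.

### 3.2 The case of networks

Consider a directed graph $(V,E)$ with node signals

$$w_j=u_j+\sum_{e:\,i\to j}\theta_e\,g_e(q)\,w_i .$$

Here $u_j=0$ unless node $j$ is actuated, and only some $w_j$ are measured. Actuated and measured nodes are called *terminals*. Faults may occur on a set $E_f\subseteq E$. The other gains equal $1$.

**Corollary 3.2 (Graph criterion).** *Suppose that every node lies on a directed walk from an actuated node to a measured node, and that all edges carry generic components of order $\nu\ge3$. All faults in $(-1,\infty)^{E_f}$ are pairwise distinguishable if and only if every connected component of the undirected graph $(V,E\setminus E_f)$ contains a terminal.*

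*Proof:* See Section 7.4. ■

With $r$ terminals, the largest admissible set $E_f$ therefore has $|E|-|V|+r$ edges. On the complete directed graph with $n$ nodes, one actuator and one sensor at distinct nodes determine $(n-1)^2+1$ simultaneous faults.

## 4 Active estimation of large faults

### 4.1 A finite experiment

Consider discrete time, with $z=(u,y)$, and let $\Theta\subset(0,\infty)^m$ be a compact box. We call (1) *stable on* $\Theta$ if, for each $\theta\in\Theta$, the polynomial matrix multiplying $(\xi,v,y)$ is square and nonsingular for $|s|\ge1$, and the transfer matrix $G_\theta$ is proper. In this subsection, disturbances are left out of $\xi$ and accounted for at the output.

Apply the input

$$u(t)=\sum_{r=1}^{2m+1}c_r\cos\omega_rt,\qquad c_r\in\mathbb R^{n_u},\quad \omega_r\in(0,\pi).$$

The measured output is the steady-state response, plus an exponentially decaying transient, plus a sequence $\eta$ due to disturbances and noise. Define

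$$\hat\theta_M\in\arg\min_{\vartheta\in\Theta}\sum_r\Big|G_\vartheta(e^{\mathrm j\omega_r})c_r-\frac2M\sum_{t=1}^M y(t)e^{-\mathrm j\omega_rt}\Big|^2 . \tag{4}$$

**Proposition 4.1 (Consistent estimation).** *Let the components be generic of order $\nu\ge3$. Suppose that (1) is stable on $\Theta$ and passes the nominal rank test. Fix any sequence $\eta$ with $\sup_M M^{-1}\sum_{t\le M}|\eta(t)|^2<\infty$. Then, for almost every choice of the $c_r$ and $\omega_r$, every true $\theta\in\Theta$ and every $\varepsilon>0$,*

$$|\hat\theta_M-\theta|=o(M^{-1/2+\varepsilon}).$$

*Proof:* See Section 7.4. ■

### 4.2 An exact algorithm for components with delays

Problem (4) is nonconvex. A different kind of heterogeneity removes this computational obstacle as well. Write $\zeta=q^{-1}$, and consider a single-input single-output skeleton with transfer function

$$F(\zeta,x)=d+c^\top\Delta(I-A\Delta)^{-1}b. \tag{5}$$

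Here $A,b,c,d$ are arbitrary real data, and $\Delta$ is an $n\times n$ diagonal matrix with diagonal entries among $\zeta,x_1,\dots,x_m$. The components are known delays, so that $x_i=\theta_i\zeta^{\tau_i}$ with $\tau_i\in\{1,\dots,T\}$. Let $y_\theta(t)$ be the impulse response.

**Algorithm 1** Exact estimation from an impulse response

**Input:** samples $y(0),\dots,y(2nT)$. **Output:** $\hat\theta$.

1. Set $\hat\theta\leftarrow\mathbf 1$ and $U\leftarrow\{0\}\subset\mathbb R^m$.
2. For $t=0,\dots,2nT$, carry out steps 3–5.
3. Compute the gradient of $y_{\hat\theta}(t)$ with respect to $\log\hat\theta$, and let $h$ be its orthogonal projection onto $U^\perp$. If $h=0$, go to the next $t$.
4. With $\psi(\kappa)=y_{\hat\theta\exp(\kappa h)}(t)$, compute
$$\gamma=\frac{\psi''(0)}{\psi'(0)},\qquad \kappa=\frac1\gamma\log\Big(1+\gamma\,\frac{y(t)-\psi(0)}{\psi'(0)}\Big).$$
5. Set $\hat\theta\leftarrow\hat\theta\exp(\kappa h)$ and $U\leftarrow U+\mathbb Rh$.

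Replacing $\log(1+w)$ by $w$ in step 4 gives a Newton step. The algorithm is thus a relative of the repeated linearization in [1, Remark 3.2].

**Theorem 4.1 (Finite termination).** *Fix any skeleton (5), and draw the delays independently and uniformly from $\{1,\dots,T\}$. With probability at least $1-2nm^3/T$, the following holds simultaneously for all $\theta\in(0,\infty)^m$. On the noise-free data $y=y_\theta$, Algorithm 1 is well defined, makes at most $m$ updates, and returns $\hat\theta$ with*

$$\log\hat\theta-\log\theta\in\mathcal K_0 .$$

*In particular, $\hat\theta=\theta$ if $\mathcal K_0=\{0\}$. The number of exact real operations, including comparisons, logarithms and exponentials, is polynomial in $n$, $m$ and $T$.*

*Proof:* See Section 7.5. ■

The proof combines the first-arrival principle of layer peeling [12] with the isolation argument of [13], [14].

**Remark 4.1 (Equal delays are hard).** Let all $\tau_i=1$ and, for integers $w_i$, take

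$$F=\sum_i w_ix_i+\sum_i\zeta^i(x_i^2-3\zeta x_i).$$

Then $y_\theta(1)=\sum_i w_i\theta_i$ and $y_\theta(i+2)=\theta_i^2-3\theta_i$. The data $y(i+2)=-2$ force $\theta_i\in\{1,2\}$. Fitting the remaining sample is the NP-hard subset-sum problem.

## 5 Examples: the orders are sharp

One skeleton shows that all four bounds in Theorem 3.1 are needed. It consists of three bypassed components in series with a fourth:

$$y=x_4(1+x_1)(1+x_2)(1+x_3)\,u .$$

The monomials $x_4$ and $x_4x_i$, $i\le3$, all occur. Hence distinct gain vectors with nonzero entries are structurally distinguishable, and $\mathcal K_0=\{0\}$. We use here that the rank test asks for independent derivatives of the transfer function; see (10). That function is

$$G_\theta=\theta_4\,g_4\prod_{i=1}^3\frac{a_i+\theta_ib_i}{a_i}.$$

**Order zero.** The transfer function is a constant, so its four derivatives are dependent. Thus (d) fails.

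**Order one.** For generic components, each pair $a_i,b_i$ spans the polynomials of degree at most one. There are then nonzero $\theta_1',\theta_2'$ with

$$a_1+\theta_1'b_1\propto a_2+b_2,\qquad a_2+\theta_2'b_2\propto a_1+b_1 .$$

Take $\theta_3'=1$ and let $\theta_4'$ cancel the proportionality constants. Then $G_{\theta'}=G_{\mathbf 1}$ with $\theta'\ne\mathbf 1$, so (b) fails.

At $\theta=(\theta_1',1,1,1)$, the derivatives of $\log G_\theta$ with respect to $\theta_1,\theta_2,\theta_4$ all have the form $p/(a_2+b_2)$ with $\deg p\le1$. They are dependent, so (c) fails.

**Order two.** Polynomials of degree at most two, up to scale, form a projective plane. The pencils $a_i+\theta_ib_i$, $i\le 3$, are three lines in it. Generically they form a triangle, with real vertices $c_1,c_2,c_3$ different from all $a_i$ and $b_i$.

Number the vertices so that line $i$ contains $c_i$ and $c_{i+1}$, with indices modulo three. One choice of gains makes the numerator factors proportional to $(c_1,c_2,c_3)$, and another to $(c_2,c_3,c_1)$. After adjusting $\theta_4$, the products agree. Thus (a) fails.

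This also happens with positive gains. For linearly independent monic quadratics $c_i$, set

$$a_i=2c_i-c_{i+1},\qquad b_i=2c_{i+1}-c_i .$$

Then $a_i+\tfrac12b_i=\tfrac32c_i$ and $a_i+2b_i=3c_{i+1}$. Hence $(\tfrac12,\tfrac12,\tfrac12,8)$ and $(2,2,2,1)$ are indistinguishable. The vertices move continuously with the components, so such a positive pair exists on an open set. Corollary 3.1 therefore also fails at order two, although by (c) the rank test is generically passed at every positive gain vector.

## 6 Conclusion

For gain faults on generic components of order three, all ambiguities come from the interconnection. For positive gains, one linear computation at the nominal plant finds them all. Order two does not suffice.

The results have limits. Theorem 3.1 does not describe the exceptional components explicitly, and it gives no bound on conditioning. It compares whole transfer behaviors, so it does not prevent a disturbance tailored to one input from masking a fault in that experiment. Efficient recovery is proved only for random delays and exact data. Whether generic third-order components also permit it remains open.

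## 7 Technical proofs

### 7.1 Algebraically dependent components

We use resolution of singularities, generic smoothness, and the fact that every vector bundle on $\mathbb P^1$ is a sum of line bundles. We also use the Kawamata–Viehweg theorem [15, Theorem 4.3.1]:

> If $D$ is a nef and big divisor on a smooth complex projective variety $Y$ with canonical divisor $K_Y$, then $H^i(Y,K_Y+D)=0$ for all $i>0$.

The pullback of an ample divisor by a morphism that is generically finite onto its image is nef and big.

Lifting sections by vanishing and adjunction is a standard technique; see [16] for related vanishing results involving matroids and products of lines. The deformation count in Lemma 7.2 is the usual one for free rational curves [17, Section II.3].

**Lemma 7.1.** *Let $Y$ be a smooth connected complex projective variety, and let $\phi_1,\dots,\phi_p:Y\to\mathbb P^1$ be morphisms. Suppose that their differentials span the cotangent space at a general point, and still do so when any one of them is removed. Let $X_j$ be the divisor class of $\phi_j^*\mathcal O(1)$. Then*

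$$H^0\Big(Y,K_Y+\sum_jX_j\Big)\ne0 .$$

*Proof:* We use induction on $\dim Y$. The statement is trivial for a point. Otherwise we may assume that $\phi_1$ is nonconstant. The map $(\phi_2,\dots,\phi_p)$ is generically finite onto its image, so $D=\sum_{j\ge2}X_j$ is nef and big.

Let $X$ be a general fibre of $\phi_1$. It is a smooth nonempty divisor of class $X_1$. Adjunction gives the exact sequence

$$H^0(Y,K_Y+X+D)\to H^0(X,K_X+D|_X)\to H^1(Y,K_Y+D)=0 .$$

It suffices to show that the middle space is nonzero.

All the spanning conditions hold on a dense open subset of $Y$. Its complement contains only finitely many prime divisors, so every component of the general fibre $X$ meets this subset. The restriction of $d\phi_1$ to $X$ is zero. Consequently, on each component of $X$, the differentials of $\phi_2,\dots,\phi_p$ span at a general point, and still do so when one is removed. The induction hypothesis gives a nonzero section. ■

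Let $\mathcal G_\nu\subset\mathbb C^{2\nu+1}$ be the Zariski open set of complex components of order $\nu\ge1$.

**Lemma 7.2 (Dimension bound).** *Let $Z\subseteq\mathcal G_\nu^\ell$ be an irreducible subvariety, with $\ell\ge1$. Regard $s,g_1(s),\dots,g_\ell(s)$ as rational functions on $\mathbb P^1\times Z$. If each $g_i(s)$ is algebraic over $\mathbb C(s,g_j(s):j\ne i)$, then*

$$\dim Z\le(\nu+1)\ell-1 .$$

*Proof:* Since numerators and denominators are coprime, evaluation defines a morphism

$$\mathbb P^1\times Z\to(\mathbb P^1)^{\ell+1},\qquad (s,g)\mapsto(s,g_1(s),\dots,g_\ell(s)).$$

Let $Y$ be a smooth projective resolution of the closure of its image, with coordinate morphisms $s,x_1,\dots,x_\ell$. By hypothesis, forgetting any one $x_i$ leaves a generically finite map. In particular, $\dim Y\le\ell$.

Apply Lemma 7.1 to the list $s,s,x_1,\dots,x_\ell$. Listing $s$ twice allows either copy to be removed. We obtain a nonzero section $\sigma$ of

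$$K_Y+2X_s+\sum_iX_{x_i}.$$

Evaluation lifts to a dominant rational map $e:\mathbb P^1\times Z\dashrightarrow Y$. Replace $Z$ by its smooth locus. The indeterminacy set of $e$ then has codimension at least two, so it projects to a proper closed subset of $Z$. After removing that subset, $e$ is a morphism.

Choose $(s_0,g)$ at which $de$ is surjective and $\sigma\circ e$ is nonzero. Put $c=e(\cdot,g)$ and $\mathcal E=c^*T_Y$. Along $c$, the coordinate $s$ has degree one and each $x_i$ has degree $\nu$. The line bundle containing the nonzero section $c^*\sigma$ has nonnegative degree, so

$$\deg\mathcal E\le2+\nu\ell. \tag{6}$$

The derivative of $e$ gives a linear map

$$H^0(\mathbb P^1,T_{\mathbb P^1})\oplus T_gZ\to H^0(\mathbb P^1,\mathcal E). \tag{7}$$

This map is injective. Indeed, take an element of its kernel. Applying $ds$ shows that its first part is zero. Applying $dx_i$ then gives $\dot b_ia_i-b_i\dot a_i=0$, where $(\dot a_i,\dot b_i)_i$ is its second part. Coprimality and $\deg\dot a_i<\nu$ force $\dot a_i=\dot b_i=0$.

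The sections in the image of (7) span the fibre of $\mathcal E$ at $s_0$. Hence no line bundle summand of $\mathcal E$ has negative degree, and

$$\dim H^0(\mathbb P^1,\mathcal E)=\deg\mathcal E+\dim Y .$$

The vector fields on $\mathbb P^1$ form a space of dimension three. Thus (6) and (7) give $3+\dim Z\le2+\nu\ell+\ell$. ■

For the rest of this subsection and in the next, $k\subset\mathbb C$ is a field over which the coefficients of $g_1,\dots,g_m\in\mathcal G_\nu$ are algebraically independent.

**Lemma 7.3 (One component is free).** *Let $S\subseteq\{1,\dots,m\}$ have $\ell\ge1$ elements, and let $k'\subset\mathbb C$ be generated over $k$ by at most $\nu\ell$ numbers. Then, for some $i\in S$, the element $g_i(s)\in\mathbb C(s)$ is transcendental over $k'(s,g_j(s):j\in S\setminus\{i\})$.*

*Proof:* Let $\bar k'$ be the algebraic closure of $k'$ in $\mathbb C$. Let $Z$ be the smallest subvariety of $\mathcal G_\nu^\ell$ that is defined over $\bar k'$ and contains $g_S$. It is irreducible, also over $\mathbb C$. Its dimension is the transcendence degree of the coefficients of $g_S$ over $k'$, so

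$$\dim Z\ge(2\nu+1)\ell-\nu\ell=(\nu+1)\ell .$$

The function field of $\mathbb P^1\times Z$ over $\bar k'$ is the subfield of $\mathbb C(s)$ generated by $\bar k'$, $s$ and these coefficients. If the claim failed, each $g_i(s)$ would be algebraic in this field over the subfield generated by $\bar k'$, $s$ and the other $g_j(s)$. These relations persist after extending scalars to $\mathbb C$, contradicting Lemma 7.2. ■

### 7.2 Removing one component at a time

**Lemma 7.4.** *Let $\theta,\theta'\in\mathbb C^m$ have nonzero entries. Let $h\in\mathbb C^m$, $\lambda\in\mathbb C$ and $A,B\in k(s,x)$.*

*(i) If $\nu\ge1$, the substitution $x\mapsto\theta g(s)$ is a field embedding $k(s,x)\to\mathbb C(s)$.*

*(ii) Suppose that $\nu\ge3$, or that $\nu\ge2$ and $\theta\in k^m$. Then*

$$A(s,\theta g)=\lambda B(s,\theta'g)\implies A(s,\theta x)=\lambda B(s,\theta'x).$$

*(iii) Suppose that $\nu\ge2$, or that $\nu\ge1$ and $\theta\in k^m$. Then*

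$$(D_hA)(s,\theta g)=\lambda A(s,\theta g)\implies D_hA=\lambda A .$$

*Proof:* In each part, suppose that the functions involved depend only on $s$ and $x_S$. We use induction on $\ell=|S|$, for all such functions and all $\lambda$ together. The case $\ell=0$ is immediate. Let $\ell\ge1$.

(i) Suppose that $P\in k[s,x_S]$ and $P(s,\theta g)=0$. Apply Lemma 7.3 with $k'=k(\theta_S)$ to obtain an index $i$. Write $P=\sum_rP_rx_i^r$, where $P_r$ does not involve $x_i$. Transcendence of $g_i(s)$ gives $\theta_i^rP_r(s,\theta g)=0$ for every $r$. By induction, every $P_r$ is zero. The substitution is therefore injective on polynomials and extends to fractions.

(ii) Take $k'=k(\theta_S,\theta_S',\lambda)$. It has at most $2\ell+1\le3\ell$ generators over $k$, and at most $\ell+1\le2\ell$ if $\theta\in k^m$. Lemma 7.3 gives an $i\in S$ for which $g_i(s)$ is transcendental over

$$\mathbb F=k'(s,g_j(s):j\in S\setminus\{i\}).$$

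Expand $A=\sum_rA_rx_i^r$ and $B=\sum_rB_rx_i^r$ as formal Laurent series with coefficients in $k(s,x_{S\setminus\{i\}})$. By (i), the substitutions of $\theta g$ and $\theta'g$ both embed this coefficient field in $\mathbb F$. They therefore commute with Laurent expansion. Comparing powers of $g_i$ in $\mathbb F((g_i))$ gives

$$A_r(s,\theta g)=\lambda(\theta_i'/\theta_i)^r\,B_r(s,\theta'g)\qquad\text{for every }r. \tag{8}$$

This has the original form with one variable fewer. The two removed gains have been absorbed into the single constant, so the number of parameters does not accumulate. By induction, (8) holds with $x$ in place of $g$. Hence $A(s,\theta x)$ and $\lambda B(s,\theta'x)$ have the same Laurent expansion in $x_i$.

(iii) There is nothing to prove if $(h_S,\lambda)=0$. Otherwise rescale this vector so that one entry is $1$. The field $k'=k(\theta_S,h_S,\lambda)$ then has at most $2\ell$ generators over $k$, and at most $\ell$ if $\theta\in k^m$. Choose $i$ and expand as in (ii). With $h'$ obtained from $h$ by setting its $i$th entry to zero, we get

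$$(D_{h'}A_r)(s,\theta g)=(\lambda-rh_i)A_r(s,\theta g).$$

By induction, $D_{h'}A_r=(\lambda-rh_i)A_r$ for all $r$. This is $D_hA=\lambda A$. ■

### 7.3 Proof of Theorem 3.1

We allow complex $g,\theta,\theta'$ and $h$, which includes the real case. Let $k$ be the field generated by the coefficients of the skeleton and, in (b) and (d), by the prescribed $\theta$. Assume first that the coefficients of $g$ are algebraically independent over $k$. Such $g$ exist because $k$ is countable.

**Parts (a) and (b).** For $I\subseteq\{1,\dots,m\}$, set $x_i=0$ for $i\notin I$. Let $F_I$ be the matrix in reduced row echelon form whose rows are a basis of the resulting behavior. Its entries lie in $k(s,x_I)$.

Gaussian elimination commutes with field embeddings. By Lemma 7.4(i), if $\theta$ has support $I$, the echelon matrices of $\mathcal B(\theta g)$ and $\mathcal B(\theta x)$ are $F_I(s,\theta g)$ and $F_I(s,\theta x)$. Entries of $\theta$ outside $I$ do not appear in them and may be replaced by $1$.

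Two subspaces agree exactly when their echelon matrices agree. If $\theta'$ has support $I'$, apply Lemma 7.4(ii), with $\lambda=1$, to corresponding entries of $F_I$ and $F_{I'}$. This gives the forward implication in (3). The reverse implication follows by substitution, since no denominator vanishes by Lemma 7.4(i).

**Parts (c) and (d).** Write $F$ for $F_{\{1,\dots,m\}}$, and work over $k(s,x)$. Let the rows of $N$ be a basis of the left kernel of $H=H(s,x)$. With $L=L(s,x)$, the behavior is $\ker NL$.

Let the columns of $\binom{\Xi}{W}$ be a basis of $\ker[H\ \ L]$. Then $W=F^\top C$ for some $C$ of full row rank. Apply $D_i$ to $H\Xi+LW=0$ and multiply by $N$. Since $NH=0$ and $NLF^\top=0$, we obtain

$$-x_iN(H_i\Xi+L_iW)=NL\,(D_iF)^\top C. \tag{9}$$

Substitute $p=\theta g$, or keep $p=x$, and sum (9) with weights $h_i$. This shows that $h\in\mathcal K(p)$ exactly when the rows of $(D_hF)(s,p)$ lie in $\mathcal B(p)$. These rows vanish in all pivot columns of $F$, and the only vector of $\mathcal B(p)$ with that property is zero. Thus

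$$\mathcal K(\theta g)=\{h:(D_hF)(s,\theta g)=0\},\qquad \mathcal K_0=\{h:D_hF=0\}. \tag{10}$$

Lemma 7.4(iii), with $\lambda=0$, shows that the two spaces agree.

**Genericity.** All conditions in the theorem can be expressed through ranks. We have

$$\dim\mathcal B(p)=n_z-\operatorname{rank}[H\ \ L]+\operatorname{rank}H,$$

and the intersection of two behaviors is described by stacking their equations with separate latent variables. Condition (2) reads

$$\operatorname{rank}\begin{bmatrix}H&L&0\\ \sum_i h_ip_iH_i&\sum_i h_ip_iL_i&H\end{bmatrix}=\operatorname{rank}[H\ \ L]+\operatorname{rank}H .$$

After clearing denominators, these ranks are decided by the vanishing of coefficients of minors. Those coefficients are polynomials over $k$ in $\theta,\theta',h$ and the coefficients of $g$.

By Chevalley's theorem, a projection of a constructible set defined over $k$ is again constructible and defined over $k$. Hence the set of $g$ for which the relevant statement fails is such a set. It contains no point with algebraically independent coordinates over $k$. It therefore lies in the zero set of a nonzero polynomial. ■

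### 7.4 Proofs of Corollaries 3.1 and 3.2 and Proposition 4.1

*Proof of Corollary 3.1:* Expand $F=\sum_\alpha F_\alpha(s)x^\alpha$ as an iterated Laurent series, and let $\mathcal A=\{\alpha:F_\alpha\ne0\}$. Scaling and $D_h$ act term by term. By (10), $\mathcal K_0=\mathcal A^\perp$.

Likewise, $F(s,\theta x)=F(s,\theta'x)$ exactly when $\theta^\alpha=\theta'^\alpha$ for all $\alpha\in\mathcal A$. For positive gains, this means $\log\theta-\log\theta'\in\mathcal K_0$. Parts (a) and (c) of Theorem 3.1 give the first two assertions.

Suppose that the test is passed, and let $N_1,N_2,\dots$ be a polynomial basis of the left kernel of $H(s,g)$. For $h\ne0$, some $N_j$ has regressors with $\sum_i h_ie_i\ne0$. For positive $\theta\ne\mathbf 1$, the spaces $\mathcal B(\theta g)$ and $\mathcal B(g)$ are distinct and have equal dimension. Hence some $N_jL(s,g)F(s,\theta g)^\top$ is nonzero.

Evaluate the regressors on a fixed basis of nominal solutions. After clearing common denominators, all these rows are polynomials of degree less than some $\rho$ independent of $h$ and $\theta$. With $N=\sum_js^{j\rho}N_j$, the contributions of different $j$ cannot cancel. This row defines the required residual. ■

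*Proof of Corollary 3.2:* Each entry of the skeleton transfer matrix is the generating series of the walks from an actuated node to a measured node. Its coefficients are nonnegative, so no terms cancel. Hence $h\in\mathcal K_0$ exactly when $h$ sums to zero along every such walk.

Given such an $h$, let $\pi(j)$ be its sum along a walk from an actuated node to $j$. This does not depend on the walk, because appending a fixed walk from $j$ to a measured node gives total zero. Thus $\pi$ vanishes on the terminals, and $h_e=\pi(j)-\pi(i)$ for each edge $e:i\to j$. Conversely, every $\pi$ vanishing on the terminals defines an $h\in\mathcal K_0$, and $h=0$ only if $\pi=0$.

The vector $h$ is supported on $E_f$ exactly when $\pi$ is constant on each connected component of $(V,E\setminus E_f)$. A nonzero such $\pi$ exists exactly when some component has no terminal. Corollary 3.1 and $\mathcal K(g)=\mathcal K_0$ complete the proof. ■

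*Proof of Proposition 4.1:* We first use the dimension count of [11]. A pair $(e^{\mathrm j\omega},c)$ ranges over a semialgebraic set of dimension $p=n_u+1$. For distinct $\theta,\theta'\in\Theta$, Corollary 3.1 gives $G_\theta\ne G_{\theta'}$. The pairs with $(G_\theta-G_{\theta'})(e^{\mathrm j\omega})c=0$ therefore have dimension at most $p-1$.

The experiments that fail to separate some two points of $\Theta$ thus form a semialgebraic set of dimension at most

$$2m+(2m+1)(p-1)<(2m+1)p .$$

By Theorem 3.1(c) and (10), the same count applies to the derivative of $G_\theta$ in a unit direction. For almost every experiment, the map

$$\Phi(\theta)=\big(G_\theta(e^{\mathrm j\omega_r})c_r\big)_r$$

is consequently injective on $\Theta$, with injective derivative. Compactness gives $\mu>0$ such that $|\Phi(\theta)-\Phi(\theta')|\ge\mu|\theta-\theta'|$ on $\Theta$.

Bounded power implies $\sum_t|\eta(t)|^2t^{-1-2\varepsilon}<\infty$. A Fourier series with square-summable coefficients converges almost everywhere [18]. Kronecker's lemma then gives

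$$\sum_{t\le M}\eta(t)e^{-\mathrm j\omega t}=o(M^{1/2+\varepsilon})$$

for almost every $\omega$, simultaneously for all rational $\varepsilon>0$.

For distinct frequencies, the transient and the leakage between sinusoids contribute $O(1/M)$ to the empirical coefficients in (4). Their vector $Y_M$ therefore satisfies $|Y_M-\Phi(\theta)|=o(M^{-1/2+\varepsilon})$. Finally, optimality in (4) gives $\mu|\hat\theta_M-\theta|\le2|Y_M-\Phi(\theta)|$. ■

### 7.5 Proof of Theorem 4.1

Write $F=P/Q$ with $Q=\det(I-A\Delta)$. Both polynomials have total degree at most $n$, and $Q(0)=1$. Expand $F$ as a power series. A nonzero term $\beta\zeta^rx^\alpha$ has *exponent* $\alpha$ and *arrival time* $r+\tau^\top\alpha$. The sample $y_\theta(t)$ is the sum of $\beta\theta^\alpha$ over the terms arriving at time $t$.

Let $U_t$ be the span of the exponents that have arrived by time $t$, with $U_{-1}=\{0\}$. Call a term arriving at time $t$ *new* if its exponent is outside $U_{t-1}$.

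**Step 1: New terms have total degree at most $2n$.** Let $U$ be a subspace that does not contain all exponents. Let $P_U,Q_U$ consist of the terms of $P,Q$ with exponents in $U$. Then

$$F-\frac{P_U}{Q_U}=\frac{(P-P_U)Q_U-P_U(Q-Q_U)}{QQ_U}.$$

All exponents of $P_U/Q_U$ lie in $U$. The numerator on the right is nonzero, has degree at most $2n$, and has all its exponents outside $U$. The denominator is $1$ plus terms of positive arrival time. Hence the earliest terms of $F$ with exponents outside $U$ are the earliest terms of this numerator.

Taking $U=U_{t-1}$ proves the claim. All new terms thus arrive by time $2nT$. Therefore $U_{2nT}$ is the span of all exponents, which is $\mathcal K_0^\perp$ by (10).

**Step 2: New terms arrive one at a time, with the stated probability.** Let $\mathcal T$ be the finite set of terms of $F$ of total degree at most $2n$. It does not depend on $\tau$. For $j\le m$, consider the sets of $j$ terms in $\mathcal T$ with linearly independent exponents, when such sets exist. Among them, minimize the sum of the arrival times.

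Fix all delays except $\tau_i$. The minimum is a concave piecewise affine function of $\tau_i$, with integer slopes between $0$ and $2nm$. It has at most $2nm$ breakpoints. Away from these, the exponent sums of all minimizers have the same $i$th entry. A union bound over $i$ and $j$ shows that, with probability at least $1-2nm^3/T$, all minimizers of each size have the same exponent sum.

On this event, suppose that $t$ is the first time at which two new terms arrive. Their exponents differ, since an exponent and an arrival time determine a term. Append either one to the list of all earlier new terms. By Step 1, both lists lie in $\mathcal T$.

Each list is a run of the greedy algorithm for the linear matroid on $\mathcal T$: it always selects an earliest term outside the current span. Both lists therefore minimize total arrival time among independent sets of their size. Their exponent sums differ, a contradiction.

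**Step 3: The updates are exact.** On the same event, we show that just before iteration $t$,

$$U=U_{t-1},\qquad \log\hat\theta-\log\theta\in U^\perp .$$

This holds at $t=0$. If no new term arrives at time $t$, the gradient in step 3 of the algorithm lies in $U$, and nothing changes.

Otherwise there is exactly one new term. For positive $\vartheta$ we can write

$$y_\vartheta(t)=\varphi(\vartheta)+\beta\vartheta^\alpha,\qquad \beta\ne0,\quad\alpha\notin U,$$

where $\varphi$ depends only on the projection of $\log\vartheta$ onto $U$. The vector $h$ is a nonzero multiple of the projection of $\alpha$ onto $U^\perp$. Thus $\alpha^\top h\ne0$ and

$$\psi(\kappa)=\varphi(\theta)+\beta\hat\theta^\alpha\exp(\kappa\,\alpha^\top h).$$

It follows that $\gamma=\alpha^\top h$, and the argument of the logarithm equals $\theta^\alpha/\hat\theta^\alpha>0$. After the update, $\hat\theta^\alpha=\theta^\alpha$, and the projection of $\log\hat\theta$ onto the old $U$ is unchanged. The new $U$ is $U_t$, so the invariant is preserved.

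Each update increases $\dim U$, so there are at most $m$. At termination, Step 1 gives $\log\hat\theta-\log\theta\in\mathcal K_0$. All required samples and derivatives come from simulating a system with at most $nT$ states, and its first and second sensitivities, up to time $2nT$. The operation count is therefore polynomial. ■
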